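# The Cost of Using Harvested Energy First in Status Updating with Reliable Backup Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor that sends updates over an i.i.d. erasure channel with feedback. It stores harvested energy in a battery of size $B$ and can buy backup energy one update at a time. The objective is the time-average sum of the Age of Information (AoI) and the backup bill. The existing model of this system allows a purchase only when the battery is empty. We ask what this *harvest-first* rule costs when the backup price changes over time. Let $p$ be the erasure probability, let the price vary by a factor of at most $\kappa$, and let the conditional harvesting probability vary by a factor of at most $\sigma$. We compare the best harvest-first policy with the best unrestricted policy that has the same information. The worst-case ratio of their costs is proved to be

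$$\Theta\big(\min\{1+(1-p)B,\ \kappa^{1/3},\ \sigma^{1/2}\kappa^{1/4}\}\big),$$

with absolute constants. For large batteries, the worst-case loss therefore grows as $\kappa^{1/4}$ under Bernoulli harvesting and as $\kappa^{1/3}$ under arbitrary harvesting. The worst-case ratio equals $1$ only for $\kappa=1$. On an erasure-free channel it tends to exactly $B+1$ as $\kappa\to\infty$.

## I. Introduction

A remote monitor is only as useful as its latest measurement is recent. The Age of Information (AoI) [1] quantifies this by the time since the newest delivered update was generated. Keeping the AoI low takes energy, and the best use of a random harvest for this purpose has been studied in detail [2]–[5].

A harvester can also be paired with a reliable source, such as the grid or a primary cell [6], [7]. Wang, Peng, Chen and Zhou [8], [9] studied AoI in such a system. They minimize the AoI plus the cost of backup energy and prove that the optimal policy has one age threshold for each battery level. Their sensor chooses when to transmit, but it does not choose the source. It draws on the battery whenever it can, and on the backup otherwise. We call this the *harvest-first* rule.

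At a constant price the rule is natural. Electricity tariffs, however, change over time. A sensor would then like to buy energy while it is cheap and keep its battery for the peak. The rule forbids this. To keep its charge, a harvest-first sensor must do without cheap energy, and to reach cheap energy it must first spend its charge. It can soften the conflict by changing its update times, so the size of the loss is not evident.

In this paper we determine the worst-case loss up to absolute constants, for every battery size, erasure probability, price swing $\kappa$ and harvesting swing $\sigma$. The worst case is taken over all price and harvest processes with these swings, including their overall scale. Periodic two-level tariffs with independent harvests already attain its order. In contrast, the loss is at most a factor $8/3$ when the prices are i.i.d. and independent of a Bernoulli harvest.

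The closest works are [8], [9], which assume both the rule and a constant price. Hybrid supply has also been studied for objectives other than AoI [10]–[12]. Kang et al. [11] observe that harvested energy should be used first when unit prices are constant, and our case $\kappa=1$ is the AoI version of that observation. Mao et al. [12] find that harvested energy should be directed to the blocks in which grid service is costly. Bounds in terms of a price ratio are familiar in online storage management [13], where they measure the cost of not knowing the future for an exogenous demand. Here both sensors have the same information and choose their own demand. To our knowledge, the loss caused by the rule itself has not been bounded before.

## II. System Model and Problem Formulation

### A. System Model Overview

We use the model of [8], with a choice of source and with time-varying prices and harvesting probabilities. In slot $t=0,1,\dots$ the sensor takes an action $a[t]\in\{0,\mathsf H,\mathsf R\}$. It stays idle ($0$), sends a fresh update with one unit of harvested energy ($\mathsf H$), or sends one with reliable backup energy ($\mathsf R$).

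Let $p\in[0,1)$ be the erasure probability and put $s=1-p$. A transmission in slot $t$ is *delivered* if $z[t]=1$, where the $z[t]$ are i.i.d. Bernoulli$(s)$. The sensor learns the outcome of its transmission at the end of the slot.

### B. Age of Information

The AoI starts from $\Delta[0]=1$ and satisfies

$$\Delta[t+1]=\begin{cases}1,&\text{if there is a delivery in slot }t,\\ \Delta[t]+1,&\text{otherwise.}\end{cases}\tag{1}$$

### C. Description of Energy Supply

The battery has integer capacity $B\ge1$ and level $q[t]$, with $q[0]=0$. Action $\mathsf H$ requires $q[t]>0$. With $b[t]\in\{0,1\}$ the harvest in slot $t$,

$$q[t+1]=\min\{q[t]-\mathbf 1\{a[t]=\mathsf H\}+b[t],\,B\}.\tag{2}$$

Action $\mathsf R$ costs $c[t]$, which includes the weighting factor of [8]. As in [8], the backup cannot charge the battery.

An *environment* consists of the processes $b$ and $c$ together with a filtration $(\mathcal E_t)$, all independent of the channel. The filtration describes what the sensor knows at the start of slot $t$ and may include forecasts. The price $c[t]$ is $\mathcal E_t$-measurable and $b[t]$ is $\mathcal E_{t+1}$-measurable.

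For $\kappa\in[1,\infty)$ and $\sigma\in[1,\infty]$, let $\mathcal C(\kappa,\sigma)$ be the class of environments for which there are constants $c>0$ and $\lambda\in(0,1]$ such that, for all $t$,

$$c\le c[t]\le\kappa c,\qquad \lambda/\sigma\le\Pr\{b[t]=1\mid\mathcal E_t\}\le\lambda.\tag{3}$$

Thus $\sigma=1$ gives Bernoulli harvesting, while $\sigma=\infty$ allows any binary harvest process. The setting of [8] is $\kappa=\sigma=1$.

### D. Problem Formulation

Let $\Pi$ be the set of policies that choose $a[t]$ from $\mathcal E_t$, past feedback and independent private randomness. Let $\Pi_{\rm HF}\subset\Pi$ contain the harvest-first policies, which use $\mathsf R$ only when $q[t]=0$. For $\pi\in\Pi$ define

$$A_T=\frac1T\,\mathbb E\sum_{t<T}\Delta[t],\qquad C_T=\frac1T\,\mathbb E\sum_{t<T}c[t]\mathbf 1\{a[t]=\mathsf R\},\tag{4}$$

and $J(\pi)=\limsup_{T\to\infty}(A_T+C_T)$. Let $J^\star$ and $J^{\rm HF}$ be the infima of $J$ over $\Pi$ and $\Pi_{\rm HF}$. Transmitting in every slot shows that $1\le J^\star\le J^{\rm HF}<\infty$. Our aim is to find

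$$\rho=\rho(B,p,\kappa,\sigma)=\sup_{\mathcal C(\kappa,\sigma)}\frac{J^{\rm HF}}{J^\star}.\tag{5}$$

## III. Analysis of the Harvest-First Rule

The environment need not be Markov, so we do not use a Bellman equation. Instead we convert an arbitrary policy into a harvest-first one and bound the increase in cost.

### A. Simulation of an Unrestricted Policy

**Cycles.** Cut the slots $0,\dots,T-1$ after every delivery, and call the nonempty pieces *cycles*. If their lengths are $X_1,\dots,X_n$, then

$$\begin{aligned}\sum_{t<T}\Delta[t]&=\frac T2+\frac12\sum_iX_i^2\\&=\#\{(u,t):0\le u\le t<T,\ \text{no delivery in slots }u,\dots,t-1\}.\end{aligned}\tag{6}$$

Let $\nu_T$ be the expected fraction of slots with a transmission. Then $\mathbb En\le1+sT\nu_T$, and the Cauchy–Schwarz inequality gives $T^2\le\mathbb En\cdot\mathbb E\sum_iX_i^2$. Hence every policy satisfies

$$1\le2A_T\,(s\nu_T+1/T).\tag{7}$$

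**The virtual sensor.** Fix $\pi\in\Pi$ with $J=J(\pi)<\infty$. The real sensor obeys the harvest-first rule and runs a virtual copy of $\pi$ on the observed environment. Virtual quantities carry a hat.

If both sensors transmit, the virtual one receives the real feedback. If only the virtual one transmits, it receives a private Bernoulli$(s)$ coin. In that case $z[t]$ is unobserved and has no effect, so in the analysis we may identify the coin with $z[t]$. Both sensors then face the same channel, and the virtual sensor has exactly the law of $\pi$.

The real sensor also draws i.i.d. Bernoulli$(\theta)$ *marks*, one per slot, where $\theta\in(0,1]$. The virtual trajectory is independent of the marks.

**The deficit.** There are three kinds of virtual transmission.

- **Type I:** $\hat a[t]=\mathsf R$ and $q[t]>0$. Copying it spends a unit that $\pi$ keeps.
- **Type II:** $\hat a[t]=\mathsf H$ and $q[t]=0$. Copying it needs a purchase that $\pi$ avoids.
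- **Matched:** all others. A copy uses the same source as $\pi$.

Suppose that the real sensor copies every matched transmission and is idle whenever the virtual one is. Then the deficit $d[t]=\hat q[t]-q[t]$ satisfies $d[0]=0$, $0\le d[t]\le B$ and

$$d[t+1]\le d[t]+\mathbf 1\{\text{type I, copied}\}-\mathbf 1\{\text{type II}\}.\tag{8}$$

Indeed, the right side of (8) is the deficit after the actions and before the harvest. By induction it is nonnegative, because type II implies $d[t]=\hat q[t]\ge1$. The map $x\mapsto\min\{x+b[t],B\}$ preserves order and does not increase differences.

### B. Worst-Case Cost of the Rule

The first three lemmas give upper bounds. We begin with one that depends only on the price swing.

**Lemma 1.** *Let $r(\kappa)\ge1$ be the root of $r(r+1)^2=4\kappa$. Then $\rho\le r(\kappa)\le(4\kappa)^{1/3}$.*

*Proof:* See Appendix A. ∎

The policy behind Lemma 1 copies an unmatched transmission only in a marked slot. This multiplies the AoI by at most $2/\theta-1$. An extra purchase needs two marks, one to create a deficit and one to pay for it. The extra bill therefore scales as $\kappa\theta^2$, and balancing the two terms gives the cube root.

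If the harvest never stops, the sensor can also live on it during a peak. This improves the exponent.

**Lemma 2.** *If $\sigma<\infty$, then $\rho\le1+\max\{2\sigma^{1/2}\kappa^{1/4},\ \sqrt8\,\sigma\}$.*

*Proof:* See Appendix B. ∎

The third bound does not depend on the prices.

**Lemma 3.** *We have $\rho\le\beta:=1+\big(\sqrt{p+sB}+\sqrt{2p}\big)^2$.*

*Proof:* See Appendix C. ∎

All three bounds are matched in order by one family of environments. In it, a long cheap period separates the main harvest from a short price peak.

**Lemma 4.** *Let $\alpha,m,\varepsilon>0$ satisfy $1\le m/(\varepsilon\alpha)\le\sigma$, and let $k\ge0$ be an integer. Put*

$$\delta=\Pr\{\mathrm{Bin}(B,s)<k\}+\Pr\{\mathrm{Poisson}(m)<k\}.$$

*Then*

$$\rho\ \ge\ \frac{1-2\varepsilon-\dfrac{m+1+\varepsilon(\alpha+1)}{4\alpha^2}}{\dfrac1{k+1}+\delta+\dfrac{4\alpha}{\sqrt\kappa}+\dfrac2\kappa}.\tag{9}$$

*This remains true if (5) is restricted to deterministic periodic two-level prices and independent harvests.*

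*Proof:* See Appendix D. ∎

We can now state the main result.

**Theorem 1.** *For all $B\ge1$, $p\in[0,1)$, $\kappa\in[1,\infty)$ and $\sigma\in[1,\infty]$,*

$$\frac\Lambda{50}\le\rho\le7\Lambda,\qquad\text{where }\ \Lambda=\min\{1+(1-p)B,\ \kappa^{1/3},\ \sigma^{1/2}\kappa^{1/4}\}.$$

*Proof:* For the upper bound we distinguish which term attains the minimum.

**Case 1.** $\Lambda=1+sB$. By Lemma 3, $\rho\le1+2(p+sB)+4p\le7\Lambda$.

**Case 2.** $\Lambda=\kappa^{1/3}$. By Lemma 1, $\rho\le4^{1/3}\Lambda$.

**Case 3.** $\Lambda=\sigma^{1/2}\kappa^{1/4}$. Then $\sigma\le\kappa^{1/6}$, so $\sigma\le\Lambda$. By Lemma 2, $\rho\le1+\sqrt8\Lambda\le4\Lambda$.

For the lower bound we may assume $\Lambda\ge50$, since $\rho\ge1$. Apply Lemma 4 with

$$\varepsilon=\tfrac18,\qquad m=\tfrac\Lambda2,\qquad k=\lfloor m/2\rfloor,\qquad\alpha=\max\{4\sqrt m,\ 8m/\sigma\}.$$

The choice is admissible because $8m/\sigma\le\alpha\le8m$. Since $m\ge25$ and $\alpha^2\ge16m$, the numerator of (9) exceeds $0.7$.

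In the denominator, $1/(k+1)\le4/\Lambda$ and $2/\kappa\le1/\Lambda$. By Chebyshev's inequality, a random variable with mean $M\ge2k$ and variance at most $M$ is smaller than $k$ with probability at most $4/M$. As $sB\ge\Lambda-1\ge m$, we obtain

$$\delta\le\frac4{\Lambda-1}+\frac8\Lambda\le\frac{13}\Lambda.$$

Finally, $\sqrt\kappa\ge\Lambda^{3/2}$ and $\sigma\sqrt\kappa\ge\Lambda^2$ give $4\alpha/\sqrt\kappa\le16/\Lambda$. Hence $\rho\ge0.7\Lambda/34\ge\Lambda/50$. ∎

The next theorem gives sharp results at both ends of the range of $\kappa$. It also shows that, under Bernoulli harvesting, independent price fluctuations cannot cause a large loss.

**Theorem 2.** *Let $\rho_\infty=\lim_{\kappa\to\infty}\rho$.*

1. *For all $B$, $p$ and $\sigma$, we have $\rho=1$ if and only if $\kappa=1$.*
2. *If $p=0$, then $\rho_\infty=B+1$ for all $B$ and $\sigma$. In general, $\rho_\infty=(1+o(1))\,sB$ as $sB\to\infty$, uniformly in $p$ and $\sigma$.*
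3. *If the harvests are i.i.d. Bernoulli$(\lambda)$ and the prices are i.i.d. and independent of the harvests, then $J^{\rm HF}\le\frac83J^\star$ for all $B$, $p$ and $\kappa$.*

*Proof:* See Appendix E. ∎

The upper bounds are constructive. Algorithm 1 gives the conversion used for Lemma 1. Apart from the policy to be converted, it needs only $\kappa$, $p$ and $B$.

**Algorithm 1: Harvest-first conversion of a policy $\pi$**

1. Set $\theta=2/(1+r(\kappa))$ and start a virtual copy of $\pi$. Repeat steps 2–4 in every slot.
2. Obtain the virtual action $\hat a[t]$.
3. If it is $0$, stay idle. If it is matched, transmit. Otherwise transmit with probability $\theta$.
4. Update the virtual sensor with the observed harvest and the real feedback. If its transmission was not copied, use a Bernoulli$(s)$ coin as the feedback.

## IV. Numerical Result

The values in this section are evaluations of the formulas above, not simulations.

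Running an unrestricted schedule unchanged on harvest-first hardware corresponds to $\theta=1$, for which Appendix A guarantees a factor $\kappa$. Algorithm 1 improves this guarantee as follows.

| Price swing $\kappa$ | 1 | 4.5 | 12 | 45 | 302.5 |
|---|---|---|---|---|---|
| Guarantee $r(\kappa)$ | 1 | 2 | 3 | 5 | 10 |

For the parameters $B=20$ and $p=0.2$ used in [8], Lemma 3 gives $\rho\le22.7$ for every $\kappa$. In the other direction, (17) in Appendix E with $k=11$ gives $\rho_\infty\ge11.6$, already for Bernoulli harvesting.

## V. Conclusion

We have determined, up to absolute constants, the worst-case cost of requiring a status-updating sensor to empty its battery before it buys backup energy. The requirement costs nothing at a constant price. Otherwise the worst-case loss grows as the fourth root of the price swing under Bernoulli harvesting, and as the cube root under arbitrary harvesting, until it saturates at order $1+(1-p)B$. The leading constants of the two root laws remain open.

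## Appendix

In Appendices A–C we fix an environment in $\mathcal C(\kappa,\sigma)$ and a policy $\pi$ with $J=J(\pi)<\infty$. It suffices to prove each bound for $J^{\rm HF}/J$.

### A. Proof of Lemma 1

**AoI.** We first show that any real sensor that copies all marked virtual transmissions satisfies

$$A_T\le(2/\theta-1)\hat A_T.\tag{10}$$

The same factor is known for uniform updating over an erasure channel without feedback [5].

Condition on the virtual trajectory, with cycle lengths $X_1,\dots,X_n$, and count the pairs $(u,t)$ of (6) for the real sensor. Pairs inside one virtual cycle contribute at most $\sum_{t<T}\hat\Delta[t]$. Now let $u$ lie in cycle $i$ and $t$ in cycle $i+j$, with $j\ge1$. This pair is counted only if the $j$ virtual deliveries between them are all unmarked. The expected number of such pairs is therefore at most

$$\sum_{j\ge1}(1-\theta)^j\sum_iX_iX_{i+j}\le\frac{1-\theta}\theta\sum_iX_i^2\le\frac{2(1-\theta)}\theta\sum_{t<T}\hat\Delta[t].$$

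This proves (10).

**Bill.** Let the real sensor copy exactly those virtual transmissions that are matched or marked. Let $N_1$ and $N_2$ count the transmissions of types I and II before time $T$, and let $N_1'$ and $N_2'$ count the marked ones among them.

The type in slot $t$ is independent of the mark of slot $t$, so $\mathbb EN_i'=\theta\,\mathbb EN_i$. Summing (8) gives $N_2\le N_1'$. Hence

$$\mathbb EN_2'\le\theta^2\,\mathbb EN_1.$$

The two sensors pay the same for matched transmissions. Beyond that, the virtual sensor pays at least $cN_1$ and the real one at most $\kappa cN_2'$. Thus $C_T\le\max\{1,\kappa\theta^2\}\hat C_T$. Together with (10),

$$J^{\rm HF}\le\max\{2/\theta-1,\ \kappa\theta^2\}\,J.$$

For $\theta=2/(1+r(\kappa))$ both terms equal $r(\kappa)$. ∎

### B. Proof of Lemma 2

Put $\mu=s\lambda$. Since $\hat q[0]=0$, the expected number of virtual actions $\mathsf H$ before time $T$ is at most $\lambda T$. We compare two real policies.

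**First policy.** Transmit when $\hat a[t]=\mathsf R$, and also when $\hat a[t]=\mathsf H$ in a marked slot. Then (10) holds and $C_T\le\hat C_T+\kappa c\lambda\theta$. So the cost is at most $(2/\theta-1)J+\kappa c\lambda\theta$. Taking $\theta=\min\{1,\sqrt{2J/(\kappa c\lambda)}\}$ gives

$$J^{\rm HF}\le J+\sqrt{8J\kappa c\lambda}.\tag{11}$$

**Second policy.** Transmit when $\hat a[t]=\mathsf R$ or $q[t]>0$. The real sensor pays only when the virtual one does, so $C_T\le\hat C_T$. Define

$$D_v=\min\{j\ge1:\ b[v+j-1]\,z[v+j]=1\}.$$

A harvest leaves the battery nonempty in the next slot, so there is a real delivery in slot $v+D_v$.

Let $\mathcal G_v$ be generated by $\mathcal E_v$, the private randomness of $\pi$, and $z[0],\dots,z[v]$. The variable $b[v]z[v+1]$ is $\mathcal G_{v+1}$-measurable. By (3), its conditional mean given $\mathcal G_v$ is at least $\mu/\sigma$. Since this holds for every $v$, we have $\mathbb E[D_v\mid\mathcal G_v]\le\sigma/\mu$.

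Count the pairs of (6) again. Pairs inside one virtual cycle contribute at most $\sum_{t<T}\hat\Delta[t]$. In any other pair, $u$ lies in a virtual cycle that ends with a delivery in some slot $v<t$.

- If $\hat a[v]=\mathsf R$, the real sensor also delivers in slot $v$, and the pair is not counted.
- If $\hat a[v]=\mathsf H$, there are $\hat\Delta[v]$ choices of $u$ and at most $D_v$ choices of $t$.

Let $S=\sum_{v<T}\hat\Delta[v]\mathbf 1\{\hat a[v]=\mathsf H,\ z[v]=1\}$. Its $v$th term is $\mathcal G_v$-measurable, so

$$TA_T\le T\hat A_T+(\sigma/\mu)\,\mathbb ES.$$

The sum $S$ is the total length of a set of virtual cycles whose expected number is at most $\mu T$. By Cauchy–Schwarz and (6), $\mathbb ES\le\sqrt{\mu T\cdot2T\hat A_T}$. Therefore

$$J^{\rm HF}\le J+\sigma\sqrt{2J/\mu}.\tag{12}$$

Now set $x=\mu J$.

**Case 1.** $x>1/4$. By (12), $J^{\rm HF}/J\le1+\sigma\sqrt{2/x}\le1+\sqrt8\,\sigma$.

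**Case 2.** $x\le1/4$. Apply (7) to $\pi$, using $\hat\nu_T\le\lambda+\hat C_T/c$ and $\hat A_T\hat C_T\le(\hat A_T+\hat C_T)^2/4$. Letting $T\to\infty$ gives

$$1\le2x+\frac{sJ^2}{2c}.$$

Hence $c\le sJ^2$, and so $c\lambda\le xJ$. By (11) and (12),

$$\frac{J^{\rm HF}}J-1\le\min\Big\{\sqrt{8\kappa x},\ \sigma\sqrt{2/x}\Big\}\le2\sigma^{1/2}\kappa^{1/4},$$

where the last step bounds the minimum by the geometric mean. ∎

### C. Proof of Lemma 3

Let the real sensor copy exactly the matched and type I transmissions. Then $C_T\le\hat C_T$, inequality (8) holds, and every real delivery is also a virtual one. Let $Y_j$ and $X_i$ be the real and virtual cycle lengths. By (6) it suffices to prove

$$\mathbb E\sum_jY_j^2\le\beta\,\mathbb E\sum_iX_i^2.\tag{13}$$

**Case 1.** $p=0$. The deficit rises only at a real delivery, and it falls at each omitted transmission. A real cycle is therefore a union of at most $B+1=\beta$ virtual cycles. Cauchy–Schwarz gives (13).

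**Case 2.** $p>0$. We use a potential function, in the manner of amortized analysis [14]. For $0\le d\le B$ put

$$y=1+\sqrt{2(p+sB)/p},\qquad\gamma=1+\frac1y,\qquad w_d=py+s(B-d),\qquad\psi_d=\gamma w_d.$$

The numbers $\psi_d$ are positive and decreasing in $d$. They exceed $1$ for $d<B$. Direct substitution gives $\psi_0/(1-1/y)=\beta-1$, so $\psi_d\le\beta-1$. We claim that

$$\frac p{\psi_{d-1}}+\frac s{\psi_{d-1}-1}\le\frac1{\psi_d}\qquad(1\le d\le B),\tag{14}$$

$$\frac p{\psi_{\min\{d+1,B\}}}+\frac s{\beta-1}\le\frac1{\psi_d}\qquad(0\le d\le B).\tag{15}$$

For (14), write $\psi=\psi_{d-1}$. The left side is $(\psi-p)/(\psi(\psi-1))$ and the right side is $1/(\psi-\gamma s)$. Since $\psi\ge\gamma py$,

$$\psi(\psi-1)-(\psi-p)(\psi-\gamma s)=s(\psi/y-p\gamma)\ge0.$$

For $d=B$, (15) says only that $\psi_B\le\beta-1$. For $d<B$, we use $w_{d+1}\ge py$ to get

$$\frac1{\psi_d}-\frac p{\psi_{d+1}}=\frac{s(1-p/w_{d+1})}{\psi_d}\ge\frac{s(1-1/y)}{\psi_0}=\frac s{\beta-1}.$$

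Let $P[t]$ and $\hat P[t]$ be the sums of the squared lengths of the real and virtual cycles completed before slot $t$. Put $G[t]=\Delta[t]-\hat\Delta[t]\ge0$ and

$$Z[t]=\frac{P[t]}\beta-\hat P[t]+\frac{G[t]^2}{\psi_{d[t]}}.$$

We show that $\mathbb EZ[t+1]\le\mathbb EZ[t]$. Condition on the past and on the actions in slot $t$, and write $G=G[t]$, $X=\hat\Delta[t]$, $d=d[t]$. We use the Cauchy–Schwarz inequality in the form

$$\frac{(G+X)^2}\psi-X^2\le\frac{G^2}{\psi-1}\qquad(\psi>1).\tag{16}$$

- *Both sensors are idle.* Then $G$ is unchanged and the deficit does not rise, so $Z$ does not rise.
- *The transmission is of type II.* Then $d[t+1]\le d-1$. With probability $p$, $G$ is unchanged. With probability $s$, it becomes $G+X$ and $\hat P$ grows by $X^2$. By (16) and (14), the expected change of $Z$ is at most $0$.
- *The transmission is copied.* Then $d[t+1]\le\min\{d+1,B\}$. With probability $p$, $G$ is unchanged. With probability $s$, it becomes $0$, while $P$ grows by $(G+X)^2$ and $\hat P$ by $X^2$. By (16) and (15), the expected change of $Z$ is at most $0$.

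Thus $\mathbb EZ[T-1]\le Z[0]=0$. With $G$ and $X$ taken at time $T-1$, the final real and virtual cycles have lengths $G+X$ and $X$. By (16) and $\psi_d\le\beta-1$,

$$\frac1\beta\sum_jY_j^2-\sum_iX_i^2\le Z[T-1].$$

Taking expectations proves (13). ∎

### D. Proof of Lemma 4

Let $L$ be a large integer and $\ell=\lceil\alpha L\rceil$. Asymptotic notation refers to $L\to\infty$ with all other parameters fixed. The environment repeats the following period. Harvests are independent, and the sensor has no forecast of them.

| Phase | Slots | Price | Harvesting probability |
|---|---|---|---|
| 1 | $\ell$ | $sL^2/(2\kappa)$ | $m/(s\alpha L)$ |
| 2 | $\ell$ | $sL^2/(2\kappa)$ | $\varepsilon/(sL)$ |
| 3 (peak) | $L$ | $sL^2/2$ | $\varepsilon/(sL)$ |

The ratio of the two harvesting probabilities is $m/(\varepsilon\alpha)$. So the environment belongs to $\mathcal C(\kappa,\sigma)$ for large $L$.

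**Every harvest-first policy is expensive.** Give each harvested unit a hidden independent Bernoulli$(s)$ label, and call the unit *good* if its label is $1$. Let the battery release its oldest unit first, and let the label of that unit decide the outcome of the transmission. Each label is used at most once and is unobserved before use, so the law of the system is unchanged. In phases 2 and 3, good units arrive independently with probability $\varepsilon/L$ per slot.

Fix a period with last slot $e$, and define:

- $F$, the sum of the AoI over phases 2 and 3;
- $N$, the number of battery-powered deliveries in phase 2;
- $W$, the number of paid deliveries in phase 3.

Each paid transmission succeeds with probability $s$, so the expected bill in phase 3 is $(L^2/2)\,\mathbb EW$.

For $1\le n<\ell+L$, let $S_n$ count the good units that arrive in slots $e-n,\dots,e-1$. Let $\Omega$ be the event that $S_n<n/(2L)$ for all these $n$. The averages $S_n/n$ form a nonnegative reverse martingale with mean $\varepsilon/L$. Doob's maximal inequality gives $\Pr\{\max_nS_n/n\ge x\}\le\varepsilon/(Lx)$ for $x>0$, so $\Pr(\Omega)\ge1-2\varepsilon$.

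We claim that on $\Omega$,

$$F+\frac{L^2}2W+\frac{L^2}{8\alpha^2}(N+1)\ge\frac{L^2}2.$$

To prove this, note that the AoI summed over $n$ consecutive slots with at most $j$ deliveries is at least $n^2/(2(j+1))$.

**Case 1.** $W\ge1$. The claim is immediate.

**Case 2.** There is no paid delivery in phase 2. Then $F\ge\alpha^2L^2/(2(N+1))$, and the claim follows from the inequality of arithmetic and geometric means.

**Case 3.** $W=0$, and the last paid delivery of phase 2 is in slot $e-n$. Then $L\le n<\ell+L$. The harvest-first rule forces $q[e-n]=0$, so the last $n$ slots of the period contain at most $S_n$ deliveries. On $\Omega$ we have $S_n=0$ if $n\le2L$, and $S_n+1<n/L$ if $n>2L$. In both cases $S_n+1\le n/L$. Hence $F\ge nL/2\ge L^2/2$, which completes the proof of the claim.

The total of $N$ over any initial run of periods is at most the number of good units that arrive during that run. This number has mean $m+\varepsilon(\alpha+1)+o(1)$ per period. Taking expectations in the claim and averaging over periods gives

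$$(2\ell+L)J^{\rm HF}\ge\frac{L^2}2\Big[1-2\varepsilon-\frac{m+1+\varepsilon(\alpha+1)}{4\alpha^2}-o(1)\Big].$$

**An unrestricted policy is cheap.** A *round* is a block of $w=\lceil\sqrt L\rceil$ slots in which the sensor transmits until it succeeds. Let $j=\lceil2\alpha\sqrt\kappa\rceil$, and use the following schedule.

- In phases 1 and 2, place $j+1$ equally spaced rounds powered by the backup. The first starts phase 1 and the last ends phase 2.
- In phase 3, place $k$ rounds that divide it into $k+1$ equal parts. They are powered by the battery for as long as it lasts.

The sensor is otherwise idle.

Several effects contribute only $o(L^2)$ to the expected cost of a period. The positions of the deliveries within their rounds, and rounding, contribute $O(Lw)$. A round with $w$ erasures occurs with probability $O(p^w)$. The AoI inherited from earlier periods has mean $O(L)$, because the first slot of each period independently delivers with probability $s$. It persists only until the first delivery of the current period, and so contributes $O(Lw+L^2p^w)$.

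Apart from these terms, the expected AoI and bill in phases 1 and 2 total at most

$$\frac{(2\alpha L)^2}{2j}+(j+1)\frac{L^2}{2\kappa}\le\frac{L^2}2\Big[\frac{4\alpha}{\sqrt\kappa}+\frac2\kappa\Big].$$

Let $H$ be the harvest of phase 1. At the start of the peak the battery holds at least $\min\{B,H\}$ units. The outcomes of successive peak transmissions can be read from an i.i.d. Bernoulli$(s)$ sequence independent of $H$. The number of successes among its first $B$ terms is $\mathrm{Bin}(B,s)$. The number among its first $H$ terms is $\mathrm{Bin}(\ell,m/(\alpha L))$, which tends to $\mathrm{Poisson}(m)$.

So the battery supports $k$ deliveries except with probability at most $\delta+o(1)$. When it does, the AoI over the peak sums to $L^2/(2(k+1))+o(L^2)$. When it does not, the sum is at most $L^2/2+o(L^2)$. Therefore

$$(2\ell+L)J^\star\le\frac{L^2}2\Big[\frac1{k+1}+\delta+\frac{4\alpha}{\sqrt\kappa}+\frac2\kappa+o(1)\Big].$$

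Dividing the two estimates and letting $L\to\infty$ proves (9). ∎

### E. Proof of Theorem 2

**Part 1.** If $\kappa=1$, then $r(\kappa)=1$ and Lemma 1 gives $\rho=1$.

Let $\kappa>1$. Take Bernoulli harvests with $0<\lambda<1-1/\kappa$, and let the price alternate between $c$ and $\kappa c$, where $\kappa c=s$. We first show that the zero-wait policy, which transmits in every slot, is optimal in $\Pi_{\rm HF}$.

Run zero-wait and any other harvest-first policy on the same $b$ and $z$. Suppose that the latter is idle in $I$ of the first $T$ slots. For $t\ge1$, zero-wait has $q[t]=b[t-1]$, while the other policy has $q[t]\ge b[t-1]$. So the other policy pays only in slots in which zero-wait pays. Zero-wait makes $T-\sum_{t\le T-2}b[t]$ purchases, and the other policy makes at most $I$ fewer. It therefore saves at most $\kappa cI=sI$.

Its AoI is never smaller than that of zero-wait, and it is larger by at least $1$ after each idle slot with $z[t]=1$. This costs at least $s(\mathbb EI-1)$ in expectation. Hence zero-wait is optimal in $\Pi_{\rm HF}$. Its bill per two slots is $(1-\lambda)(1+\kappa)c$.

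An unrestricted sensor can also transmit in every slot, but use its battery only in the expensive slots. Its AoI is the same, and its bill per two slots is at most $c+(1-\lambda)^2\kappa c$. This is smaller by $\lambda c[(1-\lambda)\kappa-1]>0$. So $\rho>1$.

**Part 2.** The limit exists because $\rho$ is nondecreasing in $\kappa$. By Lemma 3, $\rho_\infty\le\beta$. This bound equals $B+1$ for $p=0$, and it is $sB+O(1+\sqrt{sB})$ uniformly in $p$.

In Lemma 4 take $\alpha=m/\varepsilon$, which is admissible for every $\sigma$. Let $\kappa\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. For every integer $k\ge0$ this gives

$$\rho_\infty\ge\Big(\frac1{k+1}+\Pr\{\mathrm{Bin}(B,s)<k\}\Big)^{-1}.\tag{17}$$

For $p=0$, the choice $k=B$ gives $\rho_\infty\ge B+1$.

For large $M=sB$, take $k=\lfloor M-2\sqrt{M\ln M}\rfloor$. The Chernoff bound $\Pr\{\mathrm{Bin}(B,s)\le M-x\}\le e^{-x^2/(2M)}$ shows that the probability in (17) is at most $M^{-2}$. Hence $\rho_\infty\ge(1-o(1))M$, uniformly in $p$ and $\sigma$.

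**Part 3.** Fix $\pi\in\Pi$ and a horizon $T$, and let $A_T$, $C_T$ and $\nu_T$ refer to $\pi$. Define

$$f(x)=\frac1T\sum_{t<T}\Pr\{a[t]=\mathsf R\mid c[t]=x\},\qquad\varphi=\mathbb Ef(c[0]),\qquad\bar\nu=\min\{1,\lambda+\varphi\}.$$

Then $\nu_T\le\bar\nu$ and $C_T=\mathbb E[c[0]f(c[0])]$.

Consider the harvest-first policy that, in each slot $t\ge1$, transmits if $b[t-1]=1$ and otherwise transmits with probability $f(c[t])$. Its average bill is at most $C_T$. Its transmission indicators are i.i.d. with mean $\lambda+\varphi-\lambda\varphi$. This mean is at least $\frac34\bar\nu$, because $\lambda\varphi\le(\lambda+\varphi)^2/4$. Its average AoI is therefore at most $4/(3s\bar\nu)$. By (7) and $\bar\nu\ge\lambda$,

$$J^{\rm HF}\le\frac83\Big(1+\frac1{s\lambda T}\Big)A_T+C_T.$$

Letting $T\to\infty$ and taking the infimum over $\pi$ completes the proof. ∎
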